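# Sobolev Gradient Ascent in High Dimension: Wasserstein Barycenters of Weakly Interacting Distributions in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the unregularized Wasserstein barycenter of $m$ weakly interacting Gibbs distributions on $[0,1]^d$ can be computed without a curse of dimensionality. The inputs have analytic one-coordinate potentials of any fixed size, so they may be multimodal and nearly mutually singular. Their interactions are analytic and of bounded order, with total strength per coordinate below a threshold independent of $d$ and $m$. For such inputs, a logarithmic variant of Sobolev gradient ascent converges linearly, without any $c$-concavity projection, at a rate independent of $d$, $m$ and the weights. From it we obtain the optimal maps to uniform error $\varepsilon$ and the barycenter density to pointwise relative error $\varepsilon$. When the inputs share an interaction graph of bounded degree, a deterministic algorithm does this in $m\cdot\mathrm{poly}(d/\varepsilon)$ real-number operations. A randomized algorithm handles dense graphs at an extra factor $\log m$, provided one family of weak bounds dominates the interactions of all inputs. For strong interactions, approximating the optimal value is NP-hard.

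## 1 Introduction

Many distributions that one would like to average, such as posteriors and graphical models, have a large number of coordinates and are specified by an unnormalized density. Optimal transport (OT) provides an average that respects their geometry. For positive weights $\alpha_i$ summing to one, the Wasserstein barycenter of $\mu_1,\dots,\mu_m$ minimizes

$$\mathcal B(\nu)=\sum_{i=1}^m\frac{\alpha_i}{2}W_2^2(\mu_i,\nu).\tag{1}$$

It is unique for absolutely continuous inputs (Agueh & Carlier, 2011), and we denote it by $\tilde\nu$.

Kim, Zhou, Zhu & Chen (2026) compute $\tilde\nu$ by Sobolev gradient ascent (SGA) on an unconstrained concave dual of (1). Their method stores functions on a full grid, and they ask how to make it viable beyond dimension three. We answer this question, in the sense of polynomial complexity, for analytic densities whose coordinates interact weakly.

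### 1.1 Literature review

Barycenters of discrete measures are computable in polynomial time in fixed dimension and are NP-hard in general (Altschuler & Boix-Adserà, 2021; 2022). The approximation scheme of Wang & Xie (2025) is polynomial in $d$ at fixed accuracy. It works with lists of atoms, however, and discretizing a density takes exponentially many. Polynomial dependence on both dimension and accuracy is available when the problem reduces to one dimension or to matrices, as for product or Gaussian inputs (Altschuler et al., 2021). For two smooth marginals, Vacher et al. (2021) obtain a dimension-free exponent of $1/\varepsilon$, with constants that may be exponential in $d$.

Sobolev ascent for OT is due to Jacobs & Léger (2020). Kim et al. (2026) prove the rate $O(T^{-1/2})$ for barycenters, given a bound on the gradients along the iteration. Ganedi & Kouhkouh (2026) prove convergence of a mollified two-marginal ascent without such a hypothesis. Li, Zhu & Chen (2026) derive statistical rates for the barycenter under the assumption that the optimal Brenier potentials are strongly convex. None of these results gives a running time polynomial in $d$.

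Two papers on the two-marginal problem are closest to our setting. Kolesnikov & Zaev (2017) construct optimal maps for quasi-product measures and for certain stationary Gibbs measures. Khoo & Tang (2025) propose convex relaxations for high-dimensional OT and analyze local perturbations of a strongly log-concave product measure. We know of no earlier polynomial-time guarantee for barycenters of a nonparametric class of interacting distributions.

Several of our tools are borrowed. Logarithmic residuals appear in Sinkhorn-type methods and parabolic Monge–Ampère flows (Benamou et al., 2015; Berman, 2020). Marwah et al. (2023) track a Fourier norm along preconditioned gradient descent for high-dimensional PDEs. Our norm combines the interaction norms of statistical mechanics (Israel, 1979) with Besov commutator estimates (Bahouri et al., 2011). Truncating a Taylor series to connected clusters follows Barvinok (2016) and Patel & Regts (2017). Sampling clusters in place of listing them is in the spirit of Blanca et al. (2022). The quadrature is of Korobov type (Hua & Wang, 1981; Dick, 2014).

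### 1.2 Contribution and limitation

Our positive results concern the analytic inputs of Assumption 1 with sufficiently weak interactions.

- Theorem 1 gives dimension-free linear convergence of a logarithmic SGA. It also derives dimension-free two-sided Hessian bounds for the optimal potentials from conditions on the inputs alone.
- Theorem 2 gives the polynomial-time algorithms. One is deterministic and needs bounded degree. The other is randomized and needs interaction bounds common to all inputs.
- Proposition 4 shows that some restriction on the interaction strength is needed to approximate the optimal value.

The threshold we obtain is small, and we have optimized neither it nor the exponents. Running times are counted in the real-number model of Section 4. We report no experiments and make no claim about practical speed.

### 1.3 Notations

Let $\Omega=[0,1]^d$ and $\mathbb N=\{0,1,\dots\}$. The letters $i,l$ index inputs, and $a,b,j$ index coordinates. Measures are identified with their densities. We write $\|\cdot\|$ for the $L^2$ norm and $|\cdot|_p$ for vector norms. For $k\in\mathbb N^d$, let $e_k(z)=\prod_{a:k_a\ne0}\sqrt2\cos(\pi k_az_a)$. The Neumann operator $\Lambda=-\Delta$ satisfies $\Lambda e_k=\pi^2|k|_2^2e_k$, and $\Lambda^{-1}$ is taken to annihilate constants. The constants $C,c>0$ may change from line to line. They depend only on the parameters $r,B,\kappa$ below.

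## 2 Preliminary: Gibbs inputs and the dual problem

Fix $r>0$, $B\ge0$ and an integer $\kappa\ge1$. Let $\mathcal U=\{x\in\mathbb C:\operatorname{dist}(x,[0,1])<r\}$, and write $|\cdot|_r$ for the supremum norm on a power of $\mathcal U$.

**Assumption 1.** There is a family $\mathcal F$ of nonempty subsets of $\{1,\dots,d\}$, each of size at most $\kappa$, such that

$$\mu_i(x)\propto\exp\Big(-\sum_av_{i,a}(x_a)-\sum_{A\in\mathcal F}V_{i,A}(x_A)\Big),\qquad x\in\Omega.\tag{2}$$

The functions $v_{i,a}$ and $V_{i,A}$ are real at real points and holomorphic on $\mathcal U$ and $\mathcal U^A$, respectively. Moreover, $\int_0^1e^{-v_{i,a}}=1$ and $|v_{i,a}|_r\le B$.

The *interaction strength* is

$$\beta=\max_{i,a}\sum_{A\ni a}|V_{i,A}|_r.\tag{3}$$

The *interaction graph* joins two coordinates when they lie in a common $A\in\mathcal F$. Its maximum degree is $D$. We will require $\beta$ to be small, while $B$ is arbitrary. The total interaction energy can still be of order $d$. Truncated Gaussian graphical models, double-well lattice models and mean-field models with weak couplings are examples.

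In symmetric form, the dual of Kim et al. maximizes $\sum_i\alpha_i\int\varphi_i^c\,d\mu_i$ over potentials with $\sum_i\alpha_i\varphi_i=0$. Here $\varphi^c(x)=\min_{y\in\Omega}\{\frac12|x-y|_2^2-\varphi(y)\}$. Put $u_i=\frac12|y|_2^2-\varphi_i$. Call $u_i$ *admissible* if it is $C^2$ and strongly convex, with $\nabla u_i(\Omega)=\Omega$. In that case $\nu_i=(\mathrm{id}-\nabla\varphi_i^c)_\#\mu_i$ has density

$$\nu_i=\mu_i(\nabla u_i)\det\nabla^2u_i.\tag{4}$$

SGA moves $\varphi_i$, for $i<m$, in the direction $-\alpha_i\Lambda^{-1}(\nu_i-\nu_m)$.

**Issues.** The grid is not the only obstacle in high dimension. Take $\mu_1=\prod_a(1+\tau\cos\pi x_a)$ with $0<\tau<1$, $\mu_2=1$, and zero potentials. Then

$$\|\nu_1-\nu_2\|_{\dot H^{-1}}^2\ge\frac{(1+\tau^2/2)^d-1}{\pi^2d}.$$

The Sobolev gradient itself is thus exponentially large. Log-densities add over independent coordinates and avoid this growth.

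## 3 Logarithmic Sobolev gradient ascent

We start from the solution without interactions. Let $Q_{i,a}$ be the quantile function of $e^{-v_{i,a}}$, and set

$$Q_a=\sum_i\alpha_iQ_{i,a},\qquad Q(z)=(Q_a(z_a))_a.$$

We also add the uniform distribution as an input $\mu_0$ of weight $\alpha_0=0$, with $v_{0,a}=V_{0,A}=0$. This leaves the barycenter unchanged. The extra potential will supply the normalized density and a sampler.

We describe $u_i$ by a correction $f_i$ in the coordinates $z=Q^{-1}(y)$:

$$u_i(y)=\sum_a\int_0^{y_a}Q_{i,a}(Q_a^{-1}(x))\,dx-f_i(Q^{-1}(y)).\tag{5}$$

The condition $\sum_i\alpha_i\varphi_i=0$ becomes $\sum_i\alpha_if_i=0$. The map $X_i=\nabla u_i\circ Q$ has components

$$X_{i,a}(z)=Q_{i,a}(z_a)-\frac{\partial_af_i(z)}{Q_a'(z_a)}.\tag{6}$$

Define the residual

$$R_i(f_i)=\log\det\nabla X_i-\sum_av_{i,a}(X_{i,a})-\sum_AV_{i,A}(X_{i,A}).\tag{7}$$

For admissible $u_i$, this is the log-density of $(Q^{-1})_\#\nu_i$ up to a constant. Evaluating it requires neither a $c$-transform nor a partition function.

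> **Algorithm 1: Log-SGA**
>
> Set $f_i^{(0)}=0$ for $i=0,\dots,m$. For $t=0,1,\dots$ and every $i$, set
> $$f_i^{(t+1)}=f_i^{(t)}-\eta\,\Lambda^{-1}\Big(R_i(f_i^{(t)})-\sum_l\alpha_lR_l(f_l^{(t)})\Big).$$

This direction is no longer the Sobolev gradient of the dual. Like that gradient, it vanishes exactly when all the $\nu_i$ agree.

**Theorem 1 (Dimension-free convergence).** *There are $\beta_0,\eta>0$ and $\theta\in(0,1)$, depending only on $r,B,\kappa$, such that the following hold under Assumption 1 with $\beta\le\beta_0$.*

*(i) Every iterate $u_i^{(t)}$ is admissible, and*
$$\tfrac12e^{-2B}I\preceq\nabla^2u_i^{(t)}\preceq2e^{2B}I.$$

*(ii) The optimal map from $\tilde\nu$ to $\mu_i$ is $\nabla\tilde u_i$, where $\tilde u_i$ is admissible and obeys the same bounds. Everywhere on $\Omega$,*
$$|\nabla u_i^{(t)}-\nabla\tilde u_i|_\infty+\|\nabla^2u_i^{(t)}-\nabla^2\tilde u_i\|_{\rm op}\le C\beta\theta^t,\qquad\Big|\log\frac{\nu_i^{(t)}}{\tilde\nu}\Big|\le Cd\beta\theta^t.$$

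*(iii) The barycenter has weak interactions, possibly of every order:*
$$\log\tilde\nu(Q(z))=-\sum_a\log Q_a'(z_a)+\sum_{S\subseteq\{1,\dots,d\}}H_S(z_S),\qquad\max_a\sum_{S\ni a}\sup|H_S|\le C\beta.$$

**Remark.** The proof needs one norm that meets two demands. First, the linearizations of $R_0,\dots,R_m$ do not commute and are not close to $\Lambda$. We control them by energy estimates, which call for an $L^2$ norm. Second, $\log\det$ must be bounded uniformly in $d$, which calls for an algebra with $\ell^1$ structure. We cannot pass between two equivalent one-dimensional norms, because that costs $C^{|S|}$ on functions of $|S|$ variables. The norm of Appendix A.1 meets both demands by keeping a full $L^2$ term alongside lightly weighted Besov blocks.

## 4 Wasserstein barycenter computation

An *$\varepsilon$-solution* is a list of real finite cosine sums $\hat f_0,\dots,\hat f_m$ with two properties. The potentials $\hat u_i$ given by (5) are admissible, with Hessians between $\frac14e^{-2B}I$ and $4e^{2B}I$. In addition, everywhere on $\Omega$,

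$$|\nabla\hat u_i-\nabla\tilde u_i|_2\le\varepsilon,\qquad e^{-\varepsilon}\tilde\nu\le\det\nabla^2\hat u_0\le e^{\varepsilon}\tilde\nu.$$

We charge unit cost for arithmetic, elementary functions and uniform random numbers. We do the same for evaluations of $v_{i,a}$, $v_{i,a}'$, $V_{i,A}$ and the one-dimensional quantile functions. The randomized algorithm also evaluates the potentials at complex points.

To discretize Algorithm 1, fix integers $\ell,\bar k\ge1$ and a prime $p$. Let $\mathcal K$ consist of the nonzero $k\in\mathbb N^d$ such that

- $\prod_a\max(1,k_a)\le\bar k$, and
- $\operatorname{supp}k$ is contained in a connected set of at most $\kappa\ell$ vertices of the interaction graph.

Let $\mathcal Z$ be the list of the $p^2$ points with coordinates

$$z_a=\operatorname{dist}(2n_1n_2^{a-1}/p,\,2\mathbb Z),\qquad 0\le n_1,n_2<p,$$

where $0^0=1$. Define

$$\hat\Pi F=\sum_{k\in\mathcal K}\Big(\frac1{p^2}\sum_{z\in\mathcal Z}F(z)e_k(z)\Big)e_k.$$

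> **Algorithm 2: Sparse log-SGA**
>
> Run $T$ steps of Algorithm 1 with each $R_i$ replaced by $\hat\Pi R_i$.

**Theorem 2 (Main theorem: barycenters in polynomial time).** *Let Assumption 1 hold and let $0<\varepsilon\le1/2$.*

*(i) **Sparse interactions.** If $\beta\le\beta_0$, then Algorithm 2 with suitable parameters returns an $\varepsilon$-solution in at most*
$$m\,(d/\varepsilon)^{C\log(D+2)}$$
*operations. This is polynomial for bounded $D$, and quasi-polynomial for every graph.*

*(ii) **Dense interactions.** There is $\beta_1>0$, depending only on $r,B,\kappa$, with the following property. Suppose we are given positive numbers $J_A\ge\max_i|V_{i,A}|_r$ such that $\sum_{A\ni a}J_A\le\beta_1$ for every $a$. Then, whatever the degree, a randomized algorithm returns an $\varepsilon$-solution with probability at least $0.99$ in at most*
$$m\log(2m)\,(d/\varepsilon)^C$$
*operations.*

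The algorithm in (ii) samples connected clusters of $O(\log(d/\varepsilon))$ interactions. It runs Algorithm 2 on each cluster with random complex couplings and takes a weighted average of the results.

**Corollary 3 (Sampling and optimal value).** *In either case of Theorem 2, and within the same bound with a larger $C$, one obtains the following with probability at least $0.9$: a sampler whose law is within $W_2$-distance $\varepsilon$ of $\tilde\nu$, and an estimate of $\min\mathcal B$ with additive error at most $\varepsilon$.*

**Proposition 4 (Strong interactions are hard).** *There are constants $\beta_2,c_2>0$ such that estimating $\min\mathcal B$ within $c_2d$ is NP-hard. This holds already for two equally weighted inputs with quadratic polynomial potentials and $r=1$, $B=0$, $\kappa=2$, $D\le3$, $\beta\le\beta_2$.*

## References

- M. Agueh and G. Carlier. Barycenters in the Wasserstein space. *SIAM J. Math. Anal.*, 2011.
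- J. Altschuler and E. Boix-Adserà. Wasserstein barycenters can be computed in polynomial time in fixed dimension. *JMLR*, 2021.
- J. Altschuler and E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*, 2022.
- J. Altschuler, S. Chewi, P. Gerber and A. Stromme. Averaging on the Bures–Wasserstein manifold: dimension-free convergence of gradient descent. *NeurIPS*, 2021.
- H. Bahouri, J.-Y. Chemin and R. Danchin. *Fourier Analysis and Nonlinear Partial Differential Equations*. Springer, 2011.
- A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.
- J.-D. Benamou, G. Carlier, M. Cuturi, L. Nenna and G. Peyré. Iterative Bregman projections for regularized transportation problems. *SIAM J. Sci. Comput.*, 2015.
- P. Berman and M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.
- R. Berman. The Sinkhorn algorithm, parabolic optimal transport and geometric Monge–Ampère equations. *Numer. Math.*, 2020.
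- A. Blanca, S. Cannon and W. Perkins. Fast and perfect sampling of subgraphs and polymer systems. *RANDOM*, 2022.
- J. Dick. Numerical integration of Hölder continuous, absolutely convergent Fourier, Fourier cosine, and Walsh series. *J. Approx. Theory*, 2014.
- L. Ganedi and H. Kouhkouh. Dual-ascent dynamics for optimal transport: continuum limits and convergence rates. arXiv:2612.18090, 2026.
- L. K. Hua and Y. Wang. *Applications of Number Theory to Numerical Analysis*. Springer, 1981.
- R. Israel. *Convexity in the Theory of Lattice Gases*. Princeton University Press, 1979.
- M. Jacobs and F. Léger. A fast approach to optimal transport: the back-and-forth method. *Numer. Math.*, 2020.
- Y. Khoo and T. Tang. Convex relaxation approaches for high-dimensional optimal transport. arXiv:2511.13847, 2025.
- K. Kim, B. Zhou, C. Zhu and X. Chen. Sobolev gradient ascent for optimal transport: barycenter optimization and convergence analysis. *ICLR*, 2026. arXiv:2505.13660.
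- A. Kolesnikov and D. Zaev. Optimal transportation of processes with infinite Kantorovich distance: independence and symmetry. *Kyoto J. Math.*, 2017. arXiv:1303.7255.
- P. Li, C. Zhu and X. Chen. Smoothed estimation of Wasserstein barycenters. arXiv:2605.03300, 2026.
- T. Marwah, Z. Lipton, J. Lu and A. Risteski. Neural network approximations of PDEs beyond linearity: a representational perspective. *ICML*, 2023.
- V. Patel and G. Regts. Deterministic polynomial-time approximation algorithms for partition functions and graph polynomials. *SIAM J. Comput.*, 2017.
- A. Vacher, B. Muzellec, A. Rudi, F. Bach and F.-X. Vialard. A dimension-free computational upper-bound for smooth optimal transport estimation. *COLT*, 2021.
- J. Wang and W. Xie. Closing the gap: efficient algorithms for discrete Wasserstein barycenters. arXiv:2511.04607, 2025.

## A Technical Details

### A.1 Technical Lemmas

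In all lemmas, functions and the interactions $V_{i,A}$ may be complex-valued. Since $Q_{i,a}'=e^{v_{i,a}(Q_{i,a})}$, both $Q_{i,a}'$ and $Q_a'$ lie in $[e^{-B},e^B]$, and their next two derivatives are bounded by $C$. Put

$$\omega_{i,a}=\frac1{Q_a'Q_{i,a}'},\qquad L_{i,a}f=-\partial_a\big(\omega_{i,a}(z_a)\,\partial_af\big),\qquad L_i=\sum_aL_{i,a}.$$

**One variable.** Fix a smooth even function $\chi$ that is nonincreasing on $[0,\infty)$, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. For an integer $K\ge2$, let $\chi_q$ be the multiplier $e_k\mapsto\chi(k/(2^qK))e_k$. Let $P_0$ be the mean, and set

$$P_1=I-P_0,\qquad P_q=\chi_q-\chi_{q-1}\quad(q\ge2).$$

Note that $P_1$ retains all nonzero frequencies. The frequencies in the range of $P_q$ are at least $\sigma_q$, where $\sigma_0=0$, $\sigma_1=1$ and $\sigma_q=2^{q-1}K$ for $q\ge2$.

Let $\bar P_0=P_0$ and $\bar P_1=\chi_1-P_0$. For $q\ge2$, let $\bar P_q$ be the orthogonal projection onto the frequencies $1\le k\le2^{q+1}K$. All these operators are $L^2$ contractions, and

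$$I=\sum_{q\ge0}\bar P_qP_q,\qquad\operatorname{range}\bar P_q\subseteq\operatorname{span}\{e_k:1\le k\le2^{q+1}K\}\quad(q\ge1).\tag{8}$$

Integrating the cosine coefficients by parts gives, for every $h\in H^1(0,1)$,

$$\|P_qh\|\le(2^qK)^{-1}\|h'\|\qquad(q\ge2).\tag{9}$$

By Fubini's theorem, such one-variable $L^2$ inequalities keep their constants when other variables are present.

**The norms.** For $s\in\{3/4,7/8\}$ and $\lambda\ge1$, set

$$w_0=1,\qquad w_1=\lambda,\qquad w_q=\lambda K^{-2}2^{sq}\quad(q\ge2).$$

For $\mathbf q\in\mathbb N^d$, let $P_{\mathbf q}=\bigotimes_aP_{q_a}$, $\bar P_{\mathbf q}=\bigotimes_a\bar P_{q_a}$, $w_{\mathbf q}=\prod_aw_{q_a}$ and $\sigma_{\mathbf q}=(\sigma_{q_a})_a$. Define

$$\|h\|_{\mathbb A}=\sum_{\mathbf q}w_{\mathbf q}\|P_{\mathbf q}h\|,\qquad[h]_j=\sum_{\mathbf q:\,q_j\ne0}w_{\mathbf q}\|P_{\mathbf q}h\|,\qquad[h]=\max_j[h]_j.$$

Let $h_S$ collect the cosine modes of $h$ whose support is exactly $S$, and let $E_j$ average over $z_j$. Then

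$$\|h\|_{\mathbb A}=\sum_S\|h_S\|_{\mathbb A},\qquad[h]_j=\sum_{S\ni j}\|h_S\|_{\mathbb A}=\|h-E_jh\|_{\mathbb A}.$$

On mean-zero functions, $[\cdot]$ is a complete norm and $\|h\|_{\mathbb A}\le d[h]$. The lower bounds on frequencies give

$$\sum_{\mathbf q:\,q_j\ne0}w_{\mathbf q}|\sigma_{\mathbf q}|_2^2\|P_{\mathbf q}f\|\le[\Lambda f].\tag{10}$$

For a tuple $g=(g_0,\dots,g_m)$, write $[g]=\max_i[g_i]$ and $(\mathcal Eg)_i=\sum_l\alpha_lg_l$. Throughout, $\Pi$ is the orthogonal projection onto an arbitrary set of nonconstant cosine modes. It commutes with each $P_{\mathbf q}$, so it increases none of these norms. Lemmas 5–8 hold for both values of $s$, with common constants that do not depend on $\Pi$.

**Lemma 5 (Linear stability).** *On tuples of mean-zero functions, define*
$$(\mathcal Ag)_i=\Pi(g_i-\eta L_i\Lambda^{-1}g_i),\qquad\mathcal T=(I-\mathcal E)\mathcal A.$$
*There are $\eta,K,C_0$ and $\theta_0<1$, depending only on $r,B$, such that $[\mathcal T^ng]\le C_0\theta_0^n[g]$ for all $n$ and all $\lambda$.*

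*Proof.* The constants in this proof do not depend on $K$ or $\lambda$.

*Step 1: an energy estimate.* Let $f$ be a finite cosine sum. For $a\ne b$, integration by parts gives

$$\langle L_{i,a}f,-\partial_b^2f\rangle=\int\omega_{i,a}|\partial_{ab}f|^2,\qquad\langle L_{i,a}f,L_{i,b}f\rangle=\int\omega_{i,a}\omega_{i,b}|\partial_{ab}f|^2.$$

For $a=b$, expand $L_{i,a}f=-\omega_{i,a}\partial_a^2f-\omega_{i,a}'\partial_af$ and use Young's inequality. Since $\sum_{a,b}\|\partial_{ab}f\|^2=\|\Lambda f\|^2$ and $\|\nabla f\|\le\|\Lambda f\|$, summation gives

$$\operatorname{Re}\langle L_if,\Lambda f\rangle\ge c\|\Lambda f\|^2-C\|\nabla f\|^2,\qquad\langle L_if,f\rangle\ge c\|\nabla f\|^2,\qquad\|L_if\|\le C\|\Lambda f\|.$$

For mean-zero $h$, put $\|h\|_*^2=\|h\|^2+C_*\langle h,\Lambda^{-1}h\rangle$, with $C_*$ a large constant. This Hilbert norm is equivalent to $\|h\|$. By density, $L_i\Lambda^{-1}$ is bounded and satisfies $\operatorname{Re}\langle L_i\Lambda^{-1}h,h\rangle_*\ge c\|h\|_*^2$. The projection $\Pi$ is orthogonal for this norm as well. For a small constant $\eta$, we therefore have $\|(\mathcal Ag)_i\|_*\le\rho\|g_i\|_*$ with a constant $\rho<1$.

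*Step 2: uniformity in the weights.* Write $|g|_{(p)}=(\sum_l\alpha_l\|g_l\|_*^p)^{1/p}$. Centering does not increase $|\cdot|_{(2)}$, so $|\mathcal Tg|_{(2)}\le\rho|g|_{(2)}$. Telescoping in two ways gives

$$\mathcal T^n=\mathcal A^n-\sum_{k<n}\mathcal T^{n-1-k}\mathcal E\mathcal A^{k+1}=\mathcal A^n-\sum_{k<n}\mathcal A^{n-1-k}\mathcal E\mathcal A\mathcal T^k.$$

Each component of $\mathcal Eg$ has norm at most $|g|_{(1)}$, and $|\cdot|_{(1)}\le|\cdot|_{(2)}$. The first identity thus yields $|\mathcal T^ng|_{(1)}\le(n+1)\rho^n|g|_{(1)}$. The second then yields $\|(\mathcal T^ng)_i\|_*\le\rho^n(\|g_i\|_*+n^2|g|_{(1)})$ for every $i$, including $i=0$. With $\rho_1=(1+\rho)/2$, we obtain

$$\|(\mathcal T^ng)_i\|\le C\rho_1^n\Big(\|g_i\|+\sum_l\alpha_l\|g_l\|\Big).\tag{11}$$

*Step 3: commutators.* Consider $Lh=-\omega h''-\omega'h'$ in one variable, where $\omega=\omega_{i,a}$ and $h\in H^2(0,1)$ satisfies the Neumann condition. The operator $L$ kills constants and has mean-zero range, so it commutes with $P_0$ and $P_1$.

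Let $q\ge2$ and $n=2^qK$, and extend functions evenly and $2$-periodically. Then $P_q$ is convolution with $n\psi(n\,\cdot)$ for a fixed Schwartz function $\psi$, and $\omega$ is Lipschitz. Young's convolution inequality gives $\|P_q(\omega h'')-\omega P_qh''\|\le Cn^{-1}\|h''\|$. The term $P_q(\omega'h')$ obeys the same bound by (9). So does $\omega'(P_qh)'$, because the frequencies of $P_qh$ are at least $n/2$. Hence

$$\sum_{q\ge2}w_q\|(P_qL-LP_q)h\|\le C\lambda K^{-3}\|h''\|\le\frac CK\sum_{q\ge1}w_q\sigma_q^2\|P_qh\|.$$

The last step uses $\|h''\|\le\sum_{q\ge1}(\pi2^{q+1}K)^2\|P_qh\|$, which follows from (8).

Apply this in each coordinate $a$, keeping the other indices of $\mathbf q$ fixed. A nonzero index stays nonzero, so (10) gives

$$\sum_{\mathbf q:\,q_j\ne0}w_{\mathbf q}\|(P_{\mathbf q}L_i-L_iP_{\mathbf q})f\|\le\frac CK[\Lambda f].\tag{12}$$

*Step 4: summation.* Let $g^n=\mathcal T^ng$. Then

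$$P_{\mathbf q}g^{n+1}=\mathcal TP_{\mathbf q}g^n-\eta(I-\mathcal E)\Pi\big((P_{\mathbf q}L_i-L_iP_{\mathbf q})\Lambda^{-1}g_i^n\big)_i.$$

Unroll this recursion and apply (11) for each $\mathbf q$. Multiply by $w_{\mathbf q}$, sum over $q_j\ne0$, and then maximize over $i,j$. By (12),

$$[g^n]\le C_0\rho_1^n[g]+\frac{C_1}K\sum_{k<n}\rho_1^{n-1-k}[g^k].$$

Induction gives $[g^n]\le C_0(\rho_1+C_1/K)^n[g]$. Choose $K$ so that $\theta_0=\rho_1+C_1/K<1$. ∎

From now on, $\eta$ and $K$ are fixed.

**Lemma 6 (Algebra).** *For a sufficiently large constant $\lambda$, the following hold.*

*(i) If $\sum_{n\in\mathbb Z^d}\hat h_ne^{\mathrm i\pi n\cdot z}$ is the even periodic extension of $h$, then $\sum_n\max(1,|n|_\infty)^{1/4}|\hat h_n|\le\|h\|_{\mathbb A}$. In particular, $\sup|h|\le\|h\|_{\mathbb A}$ and $|h(z)-h(z')|\le C\|h\|_{\mathbb A}|z-z'|_1^{1/4}$.*

*(ii) $\|gh\|_{\mathbb A}\le\|g\|_{\mathbb A}\|h\|_{\mathbb A}$ and $[gh]_j\le[g]_j\|h\|_{\mathbb A}+\|g\|_{\mathbb A}[h]_j$.*

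*(iii) If $h$ is smooth and depends on at most $\kappa$ variables, then $\|h\|_{\mathbb A}\le C\max_S\sup|(\prod_{a\in S}\partial_a)h|$, where $S$ may be empty.*

*(iv) In one variable, for $n\in\{0,1,2\}$ and $q'\ge1$,*
$$\sum_qw_q\|P_q\partial^n\bar P_{q'}\|_{\rm op}\le C2^{(n+s)q'}\le C'w_{q'}\sigma_{q'}^n.$$

*Proof.* We use $\lambda K^{-2}2^{sq}\le w_q\le\lambda2^{sq}$ for $q\ge1$.

(i) Expand $h$ by (8) in every variable. By Cauchy–Schwarz, the term $\bar P_{\mathbf q}P_{\mathbf q}h$ contributes at most $\prod_{a:q_a\ne0}(2^{q_a+2}K)^{3/4}\|P_{\mathbf q}h\|$. For large $\lambda$, the product is at most $w_{\mathbf q}$.

(ii) For the first inequality, we may assume $g=g_S$ and $h=h_{S'}$. In a variable of $S\setminus S'$ or $S'\setminus S$, the operator $P_q$ acts on one factor only. It is charged to the norm of that factor without loss. In each variable $a\in S\cap S'$, expand both factors by (8), with indices $q_a',q_a''\ge1$. Let $G$ and $H$ be two resulting pieces.

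A cosine sum $F$ with $n$ terms satisfies $\sup|F|^2\le2n\|F\|^2$. In each shared variable, apply this to the factor with the smaller index. The two resulting bounds depend on disjoint sets of variables, so

$$\|GH\|\le\|G\|\,\|H\|\prod_{a\in S\cap S'}\big(2^{\min(q_a',q_a'')+2}K\big)^{1/2}.$$

In the variable $a$, the operator $P_q$ kills $GH$ when $q>\max(q_a',q_a'')+3$. The remaining weights sum to at most $C\lambda2^{s\max(q_a',q_a'')}$. Each shared variable therefore contributes at most $C\lambda K^{1/2}2^{s(q_a'+q_a'')}$, with $C$ absolute. This is at most $w_{q_a'}w_{q_a''}$ once $\lambda\ge CK^5$. Summing over the pieces proves the first inequality.

For the second, note that $E_jg\,E_jh$ does not depend on $z_j$ and that
$$gh-E_jg\,E_jh=(g-E_jg)h+E_jg\,(h-E_jh).$$

(iii) Apply (9) in each variable with $q_a\ge2$ and sum, using $s<1$.

(iv) By (8) and (9), the operator norm is at most $C2^{nq'}\min(1,2^{q'-q})$. Sum over $q$, using $0<s<1$. ∎

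We now fix $\lambda$. For a function $f$ and an input $i$, put

$$\xi_a=-\frac{\partial_af}{Q_a'},\qquad M_{ab}=\frac{\partial_b\xi_a}{Q_{i,a}'}=-\omega_{i,a}\partial_{ab}f+\delta_{ab}\,\omega_{i,a}\frac{Q_a''}{Q_a'}\partial_af.$$

Then $X_{i,a}=Q_{i,a}+\xi_a$ and $\nabla X_i=\operatorname{diag}(Q_{i,a}')(I+M)$. We have $\log Q_{i,a}'=v_{i,a}(Q_{i,a})$ and $(1/Q_{i,a}')'=-v_{i,a}'(Q_{i,a})$. The latter identity gives $\operatorname{tr}M-\sum_av_{i,a}'(Q_{i,a})\xi_a=L_if$. Expanding (7), we find $R_i(f)=L_if+N_i(\Lambda f)$, where

$$N_i=\sum_{n\ge2}\frac{(-1)^{n+1}}n\operatorname{tr}M^n-\sum_a\sum_{n\ge2}\frac{v_{i,a}^{(n)}(Q_{i,a})}{n!}\xi_a^n-\sum_AV_{i,A}\big((Q_{i,a}+\xi_a)_{a\in A}\big).\tag{13}$$

For complex $f$, this formula fixes the branch of the logarithm.

**Lemma 7 (Nonlinear estimate).** *Let $g$ have mean zero and $[g]<\infty$, and let $f=\Lambda^{-1}g$. Then $f\in C^2(\Omega)$, and $\partial_af=0$ when $z_a\in\{0,1\}$. Each of*
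$$\|\partial_af\|_{\mathbb A},\qquad\|\partial_{ab}f\|_{\mathbb A},\qquad\sup_z\|M(z)\|_{\rm op},\qquad[L_if]$$
*is at most $C[g]$. On a ball $[g]<\varrho_0$ of constant radius, $N_i$ is holomorphic, and*
$$[N_i(g)]\le C([g]^2+\beta),\qquad\|R_i(f)\|_{\mathbb A}\le Cd(1+\beta).$$

*Proof.* By Lemma 6(i), the cosine series of $f$ can be differentiated twice term by term. This proves the first claim.

Define the matrices

$$G=\sum_{\mathbf q}w_{\mathbf q}\|P_{\mathbf q}f\|\,\sigma_{\mathbf q}\sigma_{\mathbf q}^\top,\qquad G^{(j)}=\sum_{\mathbf q:\,q_j\ne0}w_{\mathbf q}\|P_{\mathbf q}f\|\,\sigma_{\mathbf q}\sigma_{\mathbf q}^\top.$$

They are positive semidefinite and have nonnegative entries. From (10) and the inequality $(\sigma_{\mathbf q}\cdot x)^2\le|\sigma_{\mathbf q}|_2^2\sum_{a:q_a\ne0}x_a^2$, we get

$$\operatorname{tr}G^{(j)}\le[g],\qquad\|G\|_{\rm op}\le[g].\tag{14}$$

Expand $f$ by (8) in the variables $a,b$ only, and apply Lemma 6(iv). This gives $\|\partial_{ab}f\|_{\mathbb A}\le CG_{ab}$. Since $\sigma_q\le\sigma_q^2$, it also gives $\|\partial_af\|_{\mathbb A}\le CG_{aa}$. By Lemma 6(ii) and (iii),

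$$\|\xi_a\|_{\mathbb A}+\|L_{i,a}f\|_{\mathbb A}\le CG_{aa},\qquad\|M_{ab}\|_{\mathbb A}\le CG_{ab}.$$

If $f$ is replaced by $E_jf$, each of $\xi_a$, $L_{i,a}f$ and $M_{ab}$ either vanishes or does not depend on $z_j$. Applying the last bounds to $f-E_jf$ therefore gives

$$[\xi_a]_j+[L_{i,a}f]_j\le CG^{(j)}_{aa},\qquad[M_{ab}]_j\le CG^{(j)}_{ab}.$$

The four linear bounds follow from (14), using $|M_{ab}(z)|\le CG_{ab}$ for the operator norm.

We now treat the three sums in (13). Lemma 6(ii) and (14) give

$$[\operatorname{tr}M^n]_j\le nC^n\operatorname{tr}(G^{(j)}G^{n-1})\le n(C[g])^n,\qquad\|\operatorname{tr}M^n\|_{\mathbb A}\le d(C[g])^n.$$

For small $\varrho_0$, the first sum thus contributes at most $C[g]^2$ to $[N_i]_j$.

Take $\varrho_0$ so small that $\|\xi_a\|_{\mathbb A}\le r/4$. Expand the term indexed by $A$ in powers of $(\xi_a)_{a\in A}$. By Cauchy's estimates and Lemma 6(iii), a coefficient of total order $n$ has $\mathbb A$-norm at most $C(2/r)^n|V_{i,A}|_r$. The term therefore has $\mathbb A$-norm at most $C|V_{i,A}|_r$. If $j\notin A$, its coefficients do not depend on $z_j$, so its $[\cdot]_j$-seminorm is at most $C|V_{i,A}|_r\sum_{a\in A}[\xi_a]_j$. The third sum hence contributes at most
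$$C\beta+C\beta\operatorname{tr}G^{(j)}\le C\beta.$$

The same argument bounds the contribution of the second sum by
$$C\|\xi_j\|_{\mathbb A}^2+C\sum_{a\ne j}\|\xi_a\|_{\mathbb A}[\xi_a]_j\le C[g]^2.$$

Summing the $\mathbb A$-norms instead gives the bound on $\|R_i\|_{\mathbb A}$, since $\sum_A|V_{i,A}|_r\le d\beta$. All the series consist of bounded polynomial maps and converge uniformly on the ball. Thus $N_i$ is holomorphic. ∎

Define

$$\Phi_\Pi(g)=(I-\mathcal E)\Pi\big(g_i-\eta R_i(\Lambda^{-1}g_i)\big)_i=\mathcal Tg-\eta(I-\mathcal E)\Pi\big(N_i(g_i)\big)_i.$$

When $\Pi$ keeps all nonconstant modes, iterating $\Phi_\Pi$ from zero is Algorithm 1 in the variable $g=\Lambda f$.

**Lemma 8 (Contraction).** *For every sufficiently small constant $\varrho$, put $\beta_0=\varrho^2/2$ and $\theta=(1+\theta_0)/2$. There is $c_0>0$ such that the following holds for $\beta\le2\beta_0$. Let $g^t$ be mean-zero tuples with $g^0=0$ and $[g^{t+1}-\Phi_\Pi(g^t)]\le\delta\le c_0$. Then $[g^t]\le\varrho$, and every mean-zero tuple $h$ with $[h]\le\varrho$ satisfies*
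$$[g^t-h]\le C\big(\theta^t[h]+\delta+[h-\Phi_\Pi(h)]\big).$$
*If $\delta=0$, the sequence converges to a fixed point of norm at most $\min(\varrho,C\beta)$. Moreover, $g_i\mapsto R_i(\Lambda^{-1}g_i)$ is $C$-Lipschitz for $[\cdot]$ on the ball of radius $\varrho$.*

*Proof.* The norm $[g]'=\sup_{n\ge0}\theta_0^{-n}[\mathcal T^ng]$ lies between $[g]$ and $C_0[g]$, and $[\mathcal Tg]'\le\theta_0[g]'$.

Take $2\varrho<\varrho_0$. On the ball of radius $2\varrho$, Lemma 7 gives $[N_i]\le C\varrho^2$. By Cauchy's estimate, $N_i$ is $C\varrho$-Lipschitz on the ball of radius $\varrho$, with $C$ independent of $\varrho$. Together with the bound on $[L_if]$, this proves the last claim. For small $\varrho$, it also makes $\Phi_\Pi$ a $\theta$-Lipschitz map for $[\cdot]'$ on $\{[g]\le\varrho\}$.

Since $[\Phi_\Pi(0)]'\le C\beta$, induction gives
$$[g^t]'\le\frac{C\beta+C_0\delta}{1-\theta}\le\varrho,$$
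provided $\varrho$ and $c_0$ are small. Finally,
$$[g^{t+1}-h]'\le\theta[g^t-h]'+C_0\delta+C_0[h-\Phi_\Pi(h)],$$
which gives the stated estimate. For $\delta=0$, successive differences decay geometrically, so the sequence converges. ∎

Fix $\varrho$ small enough that also $\sup_z\|M(z)\|_{\rm op}\le\frac12e^{-4B}$ whenever $[g]\le\varrho$. Let $\tilde g=\Lambda\tilde f$ be the limit of Algorithm 1. It is the same for both values of $s$, because the iterates are.

### A.2 Proof of Theorem 1

For real data, the iterates are real. For real $f_i$ with $[\Lambda f_i]\le\varrho$, we have

$$\nabla^2u_i\circ Q=\operatorname{diag}(Q_{i,a}')\,(I+M)\operatorname{diag}(1/Q_a').\tag{15}$$

This symmetric matrix is within $\frac12e^{-2B}$, in operator norm, of a diagonal matrix with entries in $[e^{-2B},e^{2B}]$. The Hessian bounds follow, both for the iterates and for their limit.

Strong convexity and the Neumann condition on $f_i$ imply admissibility, as follows. By (6), $\partial_au_i$ equals $0$ on $\{y_a=0\}$ and $1$ on $\{y_a=1\}$. It increases in $y_a$, so $\nabla u_i(\Omega)\subseteq\Omega$. Conversely, given $x\in\Omega$, let $y$ minimize $u_i(y)-x\cdot y$ on $\Omega$. If $0<y_a<1$, then $\partial_au_i(y)=x_a$. If $y_a=0$, then $0=\partial_au_i(y)\ge x_a\ge0$. The case $y_a=1$ is symmetric. Hence $\nabla u_i(y)=x$, which proves (i).

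At the fixed point, $\mathcal E\tilde f=0$, and the residuals $R_i(\tilde f_i)$ differ only by constants. The probability densities (4) therefore coincide. Call the common density $\nu^*$. For any probability measure $\nu$ on $\Omega$, weak duality gives

$$\tfrac12W_2^2(\mu_i,\nu)\ge\int\tilde\varphi_i^c\,d\mu_i+\int\tilde\varphi_i\,d\nu.$$

Equality holds for $\nu^*$, since $\tilde u_i$ is convex and $(\nabla\tilde u_i)_\#\nu^*=\mu_i$. Multiply by $\alpha_i$ and sum. Because $\sum_i\alpha_i\tilde\varphi_i=0$, we get $\mathcal B(\nu)\ge\mathcal B(\nu^*)$. Projecting a measure onto $\Omega$ does not increase $\mathcal B$, so $\nu^*=\tilde\nu$.

Lemma 8 with $h=\tilde g$ gives $[g^t-\tilde g]\le C\beta\theta^t$. The first estimate in (ii) follows from (6), (15) and Lemma 7. Also, $[R_i(f_i^{(t)})-R_i(\tilde f_i)]\le C\beta\theta^t$, so this difference is uniformly within $Cd\beta\theta^t$ of its mean. Normalizing the two densities at most doubles that bound, which proves (ii).

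For (iii), take $H_S=(R_0(\tilde f_0))_S$. Lemmas 6(i) and 7 give $\sum_{S\ni a}\sup|H_S|\le[R_0(\tilde f_0)]\le C\beta$. ∎

### A.3 Proof of Theorem 2(i)

Replace each $V_{i,A}$ by $\zeta_AV_{i,A}$, where $\zeta\in\mathbb C^{\mathcal F}$. Let $\beta(\zeta)$ and $\tilde g(\zeta)$ be the resulting strength and limit. We view $\mathbf n\in\mathbb N^{\mathcal F}$ as a multiset with $n_A$ copies of $A$, and write $|\mathbf n|=\sum_An_A$. Call it *connected* if it is nonempty and cannot be split into two nonempty parts with disjoint unions.

**Lemma 9 (Locality).** *The map $\tilde g(\zeta)$ is holomorphic on $\{\beta(\zeta)<2\beta_0\}$. Its Taylor coefficient $g_{\mathbf n}$ at zero vanishes unless $\mathbf n$ is connected, and depends only on the coordinates covered by $\mathbf n$. If $\beta\le\beta_0$, then for both values of $s$ the sum $g_{\le\ell}=\sum_{|\mathbf n|\le\ell}g_{\mathbf n}$ satisfies*
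$$[g_{\le\ell}]\le\varrho,\qquad[\tilde g-g_{\le\ell}]\le\varrho2^{-\ell}.$$

*Proof.* The iterates are holomorphic in $\zeta$, bounded by $\varrho$, and uniformly convergent. Also $\tilde g(0)=0$.

Suppose $\zeta$ is supported on $\mathcal F_1\cup\mathcal F_2$, and that the unions $S_1,S_2$ of these families are disjoint. If $f$ is the sum of a function of $z_{S_1}$ and a function of $z_{S_2}$, then $M$ is block diagonal, and $\xi_a=0$ outside $S_1\cup S_2$. The residual thus splits in the same way. By induction, each iterate is a function of $(z_{S_1},\zeta_{\mathcal F_1})$ plus a function of $(z_{S_2},\zeta_{\mathcal F_2})$, and so is the limit. This proves that disconnected coefficients vanish. Taking $\mathcal F_2=\emptyset$ proves the claim about coordinates.

Finally, $\tau\mapsto\tilde g(\tau,\dots,\tau)$ is bounded by $\varrho$ for $|\tau|<2$. Its $n$-th coefficient therefore has norm at most $\varrho2^{-n}$. ∎

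From here on $s=3/4$, unless a subscript indicates otherwise.

**Lemma 10 (Discretization).** *Let $\beta\le\beta_0$, and let $\Gamma\ge d$ be the number of nonempty connected sets of at most $\kappa\ell$ vertices. With suitable $\bar k,p,T$, Algorithm 2 uses at most $m(\Gamma2^\ell)^C$ operations and returns $\hat f$ with*
$$[\Lambda\hat f]\le\varrho,\qquad[\Lambda\hat f-\tilde g]\le C2^{-\ell}.$$

*Proof.* Let $\Pi$ project onto the modes in $\mathcal K$.

*Truncation.* Let $h$ be a component of $(I-\Pi)g_{\le\ell}$. By Lemma 9, each of its modes has at most $\kappa\ell$ nonzero entries, and their product exceeds $\bar k$. A nonzero term of $h=\sum_{\mathbf q}\bar P_{\mathbf q}P_{\mathbf q}h$ therefore satisfies $2^{|\mathbf q|_1}(2K)^{\kappa\ell}>\bar k$.

By Lemma 6(iv), this term has $\mathbb A$-norm at most $C^\ell2^{3|\mathbf q|_1/4}\|P_{\mathbf q}h\|$. It depends on $z_j$ only if $q_j\ne0$. The weight $w_{\mathbf q}$ for $s=7/8$ is at least $2^{7|\mathbf q|_1/8}$. Hence
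$$[h]\le C^\ell\bar k^{-1/8}[h]_{s=7/8}\le C^\ell\bar k^{-1/8}\varrho.$$
Choosing $\bar k=2^{C\ell}$ gives $[\tilde g-\Pi\tilde g]\le C2^{-\ell}$.

The residuals at $\tilde g$ differ by constants, so $(I-\mathcal E)\Pi$ annihilates their tuple. Since the residuals are Lipschitz,

$$[\Pi\tilde g-\Phi_\Pi(\Pi\tilde g)]\le C2^{-\ell}.\tag{16}$$

*Size.* As $\sum_{k\ge0}\max(1,k)^{-2}<3$, we have $|\mathcal K|\le\Gamma3^{\kappa\ell}\bar k^2$. The $\mathbb A$-norm is multiplicative on tensor products. Lemma 6(iii) then gives $\|e_k\|_{\mathbb A}\le C^\ell\bar k$ for $k\in\mathcal K$.

*Quadrature.* Averaging $F$ over $\mathcal Z$ is the same as averaging its even periodic extension over the points $(2n_1n_2^{a-1}/p)_a$. For $k\in\mathbb Z^d$, the average of $e^{\mathrm i\pi k\cdot z}$ over these points equals the fraction of residues $n_2$ with $\sum_ak_an_2^{a-1}\equiv0\pmod p$. This fraction is at most $d/p$ unless $p$ divides every $k_a$. In that case, either $k=0$ or $|k|_\infty\ge p$. By Lemma 6(i), the quadrature error is at most $(d/p+p^{-1/4})\|F\|_{\mathbb A}$.

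Apply this to $F=R_ie_k$. By Lemmas 6(ii) and 7, on the ball $[g]\le\varrho$,

$$\|\hat\Pi R_i-\Pi R_i\|_{\mathbb A}\le Cd\,|\mathcal K|\,(C^\ell\bar k)^2\big(d/p+p^{-1/4}\big).$$

We can thus choose a prime $p\le(\Gamma2^\ell)^C$ such that, on this ball, a step of Algorithm 2 differs from $\Phi_\Pi$ by at most $\min(c_0,2^{-\ell})$. By Lemma 8 and induction, the iterates stay in the ball. Now use Lemma 8 with $h=\Pi\tilde g$ and $T=C\ell$. Together with (16), it gives the error bound.

*Cost.* The connected sets can be listed by adding one vertex at a time. Each step evaluates $m+1$ residuals at $p^2$ points. An evaluation involves the derivatives of a cosine sum with $|\mathcal K|$ terms, at most $(d+1)^\kappa$ interactions, and one $d\times d$ determinant. For complex data, the Gaussian elimination pivots of $I+M$ have positive real part, since $\|M\|_{\rm op}\le1/2$. The sum of their principal logarithms is the branch used in (13). The total cost is $m(\Gamma2^\ell)^C$. ∎

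We next record a sufficient condition for an $\varepsilon$-solution. Let $\hat f_i$ be real finite cosine sums. Suppose that, for all $i,a,b$ and a small constant $c$,

$$\sup|\partial_a(\hat f_i-\tilde f_i)|,\quad\sup|\partial_{ab}(\hat f_i-\tilde f_i)|\ \le\ \delta:=c\varepsilon/d^2.\tag{17}$$

By (6), the maps differ by at most $C\sqrt d\,\delta$. By (15), the Hessians differ by at most $Cd\delta$ in operator norm. So $\hat u_i$ has the required Hessian bounds, and it is admissible by the argument of A.2. The log-determinants differ by at most $Cd^2\delta$. Since $\tilde\nu=\det\nabla^2\tilde u_0$, the list is an $\varepsilon$-solution.

By Lemmas 7 and 10, Algorithm 2 achieves (17) with $\ell\le C\log(d/\varepsilon)$. A connected set of at most $\kappa\ell$ vertices is the set visited by a walk of $2\kappa\ell$ steps, with pauses allowed. Hence $\Gamma\le d(D+1)^{2\kappa\ell}$, which gives the stated cost. ∎

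### A.4 Proof of Theorem 2(ii)

We will choose $\beta_1\le\beta_0$, so that Lemma 9 applies. The aim is to estimate $g_{\le\ell}$ by importance sampling.

**Sampling a cluster.** Choose a uniformly random root coordinate and mark it. Process each marked coordinate $a$ once, as follows.

1. Draw $k_a\ge0$ with probability $2^{-k_a-1}$.
2. Make $k_a$ independent draws, each returning a set $A\ni a$ with probability $J_A/\beta_1$. With the remaining probability, abort.
3. Mark all coordinates of the sets drawn.

Abort also if the total number of draws would exceed $\ell$, or if it ends at zero. Otherwise the sets drawn form a connected multiset $\mathbf n$. Let $\Pr(\mathbf n)$ be the probability of this output. Put
$$\deg(a)=\sum_{A\ni a}n_A,\qquad\bar n_A=\max_{a\in A}\deg(a).$$
We claim that every connected $\mathbf n$ with $|\mathbf n|\le\ell$ satisfies

$$\Pr(\mathbf n)\ge\frac1d\,C_\kappa^{-|\mathbf n|}\prod_{A:\,n_A>0}\Big(\frac{J_A\bar n_A}{\beta_1n_A}\Big)^{n_A},\qquad C_\kappa=4(2e)^\kappa.\tag{18}$$

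Let $S$ be the set covered by $\mathbf n$. Give each copy of each $A$ an *owner*, namely a coordinate of $A$ of maximal degree. Let $k_a^0$ be the number of copies owned by $a$. Since $x^k\le k!\,e^x$,

$$\prod_{A:\,n_A>0}\bar n_A^{\,n_A}=\prod_{a\in S}\deg(a)^{k_a^0}\le e^{\kappa|\mathbf n|}\prod_{a\in S}k_a^0!.$$

Fix a root in $S$. Recursively, call a coordinate *reached* if it is the root or lies in a copy with a reached owner. If some copy has an unreached owner, then by connectedness one such copy contains a reached coordinate. Transfer that copy to that coordinate. Its former owner becomes reached, and reached coordinates remain so. Repeat until all owners are reached.

Each coordinate loses at most one copy in this process. The final counts therefore satisfy $k_a\ge k_a^0-1$, and $\prod_ak_a^0!\le2^{|\mathbf n|}\prod_ak_a!$.

Let $n_{A,a}$ be the number of copies of $A$ finally owned by $a$. The sampler outputs $\mathbf n$ if it picks this root and draws at each $a$ exactly the copies that $a$ owns. That event has probability

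$$\frac1d\prod_{a\in S}\Big(2^{-k_a-1}k_a!\prod_{A\ni a}\frac{(J_A/\beta_1)^{n_{A,a}}}{n_{A,a}!}\Big).\tag{19}$$

Now (18) follows from $|S|\le\kappa|\mathbf n|$ and $\prod_an_{A,a}!\le n_A^{n_A}$.

The exact value of $\Pr(\mathbf n)$ is the sum of (19) over all roots and all tables $(n_{A,a})$ in which every owner is reached. There are at most $\kappa\ell\cdot\kappa^\ell$ terms, so it can be computed in $C^\ell$ operations.

**The estimator.** Given $\mathbf n$, set $\zeta_A=0$ when $n_A=0$. Otherwise draw $\zeta_A$ independently and uniformly from the circle of radius $\beta_0n_A/(J_A\bar n_A)$. For $a\in S$,
$$\sum_{A\ni a}|\zeta_A|J_A\le\beta_0\sum_{A\ni a}\frac{n_A}{\deg(a)}=\beta_0.$$
Hence $\beta(\zeta)\le\beta_0$, and Cauchy's formula gives $g_{\mathbf n}=\mathbb E_\zeta(\tilde g(\zeta)\zeta^{-\mathbf n})$.

By the proof of Lemma 9, $\tilde g(\zeta)$ is the solution of the problem restricted to the at most $\kappa\ell$ coordinates in $S$. That problem has $\Gamma\le2^{\kappa\ell}$. Lemma 10 therefore computes $\hat g$ with $[\hat g]\le\varrho$ and $[\hat g-\tilde g(\zeta)]\le C2^{-\ell}$ in $m2^{C\ell}$ operations. Set

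$$Z=\frac{\operatorname{Re}(\hat g\,\zeta^{-\mathbf n})}{\Pr(\mathbf n)},$$

and set $Z=0$ if the sampler aborts. With $\beta_1=\beta_0/C_\kappa$, inequality (18) gives $|\zeta^{-\mathbf n}|/\Pr(\mathbf n)\le d$. The coefficients $g_{\mathbf n}$ are real, so Lemma 9 yields

$$[Z]\le d\varrho,\qquad[\mathbb EZ-\tilde g]\le Cd2^{-\ell}.$$

**Averaging.** Let $\hat f$ be the average of independent copies of $\Lambda^{-1}Z$. It is a list of real finite cosine sums. Choose $\ell\le C\log(d/\varepsilon)$ so that the bias contributes at most $\delta/2$ to (17).

By Lemmas 6(i) and 7, each first or second derivative of $\Lambda^{-1}Z_i$ is bounded by $Cd$. It is also $\frac14$-Hölder for $|\cdot|_1$, with constant $Cd$. It thus suffices to bound the sampling error by $\delta/4$ on a net of $(d/\delta)^{Cd}$ points. The net is used only in the analysis.

Apply Hoeffding's inequality, with a union bound over the net, the inputs and the derivatives. With $\log(2m)(d/\varepsilon)^C$ copies, (17) holds with probability at least $0.99$. Each copy costs $m(d/\varepsilon)^C$ operations. ∎

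### A.5 Proof of Corollary 3

Compute an $\varepsilon'$-solution, where $\varepsilon'=c\varepsilon^2/d$. Draw $x$ uniformly from $\Omega$ and minimize $\hat u_0(y)-x\cdot y$ over $\Omega$. The exact minimizer has density $\det\nabla^2\hat u_0$, which is within $\varepsilon'$ of $\tilde\nu$ in total variation. The objective has bounded condition number, so projected gradient descent finds the minimizer within $\varepsilon'$ in $C\log(d/\varepsilon')$ steps. The law of the output is within $W_2$-distance $\varepsilon'+\sqrt{d\varepsilon'}\le\varepsilon$ of $\tilde\nu$.

Next, $\min\mathcal B=\int F\,d\tilde\nu$, where $F(y)=\sum_i\frac{\alpha_i}2|\nabla\tilde u_i(y)-y|_2^2$. This function takes values in $[0,d/2]$ and is $C\sqrt d$-Lipschitz. Using the computed maps and the sampler changes its mean by at most $Cd\varepsilon'\le\varepsilon/2$. By Hoeffding's inequality, averaging over $Cd^2/\varepsilon^2$ samples completes the proof. ∎

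### A.6 Proof of Proposition 4

For some constant $\gamma>0$, it is NP-hard to approximate the independence number $\iota$ of a graph of maximum degree three within a factor $1+\gamma$ (Berman & Karpinski, 1999). Such a graph on $d$ vertices has $\iota\ge d/4$. Put

$$Y(x)=\sum_ax_a,\qquad E(x)=\sum_{\{a,b\}\text{ an edge}}x_ax_b,\qquad\mu\propto e^{\tau(Y-2E)},$$

where $\tau$ is a large constant.

The function $Y-E$ is multilinear, so it attains its maximum at the indicator of a vertex set. Deleting one endpoint of each edge inside that set shows that $Y-E\le\iota$.

The partial derivatives of $Y-2E$ are bounded by $7$. Integrate over a cube of side $1/\tau$ at the indicator of a maximum independent set. Since relative entropy is nonnegative,

$$\mathbb E_\mu(Y-2E)\ge\frac1\tau\log\int_\Omega e^{\tau(Y-2E)}\ge\iota-\delta d,\qquad\delta=\frac{7+\log\tau}\tau.$$

These two bounds and $E\ge0$ give $\mathbb E_\mu E\le\delta d$, and then $|\mathbb E_\mu Y-\iota|\le\delta d$.

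The measures $\mu^-\propto e^{-\tau Y}$ and $\mu^+\propto e^{\tau Y}$ are within $W_2$-distance $\sqrt{2d}/\tau$ of the point masses at $(0,\dots,0)$ and $(1,\dots,1)$, respectively. Hence

$$\big|W_2^2(\mu,\mu^-)-W_2^2(\mu,\mu^+)-(2\mathbb E_\mu Y-d)\big|\le6d/\tau.$$

For two equally weighted inputs, $\min\mathcal B=W_2^2/8$. Estimates within $c_2d$ for the pairs $(\mu,\mu^-)$ and $(\mu,\mu^+)$ therefore determine $\iota$ within $(8c_2+3/\tau+\delta)d$. For large $\tau$ and small $c_2$, this is a $(1+\gamma)$-approximation. Both instances satisfy Assumption 1 with $r=1$, $B=0$, $\kappa=2$, $D\le3$ and $\beta\le26\tau=:\beta_2$. ∎
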